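# SharpSkip: Flipping a Coin Provably Beats Deterministic Prox Skipping

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxSkip minimizes the sum of a smooth, strongly convex function and a convex regularizer. It evaluates a gradient in every iteration, but evaluates the prox only when a coin of bias $p$ shows heads. For every $p$ and every condition number $\kappa$, we determine the best linear rate of any method driven by this coin, and we attain it with a simple method, SharpSkip. For large $\kappa$ the rate has two phase transitions. Raising $p$ above $2/3$ saves no gradients, and lowering it below $1/4$ saves no prox evaluations. We also prove that no deterministic method matches SharpSkip when $1/2\le p<1$ and $\kappa$ is large, even if it decides adaptively when to call the prox. In particular, a third of the prox evaluations of an optimal proximal gradient method can be skipped for free, but only at random. The same exact rate holds in federated learning with any number $n\ge2$ of clients.

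## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x)+\psi(x),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is convex with an expensive proximity operator. Let $x_\star$ be the solution, and write
$$h_\star=\nabla f(x_\star),\qquad \kappa=L/\mu,\qquad s=1/\sqrt\kappa .$$

### 1.1 Skipping the prox at random

The ProxSkip method of Mishchenko et al. (2022) maintains an iterate $x$ and a control variate $h$, and calls the prox with probability $p$. With stepsize $1/L$, its Lyapunov function contracts in expectation by the factor $1-\zeta$, where $\zeta=\min\{1/\kappa,p^2\}$. For the recommended bias $p=1/\sqrt\kappa$, this function is
$$\Psi(x,h)=\|x-x_\star\|^2+\tfrac1{\mu L}\|h-h_\star\|^2 .$$
Relative accuracy $\varepsilon$ therefore costs $\sqrt\kappa\log(1/\varepsilon)$ prox calls. In federated learning, these calls are communication rounds.

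Condat and Richtárik (2023) and Hu and Huang (2023) refined the analysis. Sadiev et al. (2022) obtained the same order of communication with a deterministic number of local steps. Accelerated proximal gradient descent (Nesterov, 2013) already needs only $O(\sqrt\kappa\log(1/\varepsilon))$ calls of each kind. Any advantage of skipping, or of skipping at random, must therefore appear in the leading constant.

### 1.2 Sharp rates

Sharp constants are known at two extremes.

**A prox after every gradient.** The triple momentum method (Van Scoy et al., 2018) and ITEM (Taylor and Drori, 2023) reduce the squared distance to the solution at the rate $(1-s)^2$ per gradient. This is optimal (Drori and Taylor, 2022). Upadhyaya et al. (2026) extended both methods to (1), using one prox call per gradient. Theirs is the result closest to ours.

**Unlimited access to $f$.** Peaceman–Rachford splitting has the rate $(1-s)^2/(1+s)^2$ per prox call (Giselsson and Boyd, 2017), as does its federated form FedSplit (Pathak and Wainwright, 2020). This rate requires the exact prox of $f$. Lower bounds for this regime use alternating chains (Arjevani and Shamir, 2015; Scaman et al., 2017).

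This leaves two questions. *What is the largest $\zeta$ attainable with a coin of bias $p$? Does the coin achieve anything that a deterministic rule cannot?*

**Table 1.** Oracle calls needed for relative accuracy $\varepsilon$, in units of $\sqrt\kappa\log(1/\varepsilon)$. Entries are to leading order as $\varepsilon\to0$ and then $\kappa\to\infty$.

| method | gradients $N$ | prox calls $R$ |
|---|---|---|
| ProxSkip (2022 guarantee) | $\sqrt\kappa$ | $1$ |
| Peaceman–Rachford | needs the prox of $f$ | $1/4$ |
| Prox-ITEM (Upadhyaya et al., 2026) | $1/2$ | $1/2$ |
| **SharpSkip**, $p=2/3$ | $1/2$ | $1/3$ |
| **SharpSkip**, $p=1/2$ | $0.551$ | $0.275$ |
| **SharpSkip**, $p=1/4$ | $1$ | $1/4$ |

In these units, every deterministic method has $3N+R\ge2$ (Theorem 4.1). The first two SharpSkip rows lie below this barrier.

## 2 Contributions

### 2.1 The exact rate for every coin

Define the thresholds
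$$p_-=\frac{(1+s)^2}{4}\;<\;p_+=\frac{(1+s)(2-s)}{3-s}\;<\;1,$$
and consider the equation
$$\frac{(1+s)^2(p-\zeta)}{p(1-\zeta)}+\frac{(1-s)^2p}{p-\zeta}=2+s^2+\zeta .\tag{2}$$
We prove that the minimax contraction factor per iteration is $1-\zeta_\star(p)$, where
$$\zeta_\star(p)=\begin{cases}4ps/(1+s)^2, & p\le p_-,\\ \text{the largest root of (2) in }(0,p), & p_-\le p\le p_+,\\ 2s-s^2, & p\ge p_+.\end{cases}\tag{3}$$
The lower bound needs no linear span assumption. Its main difficulty is that the problem must be fixed before the coins are flipped. We use two coupled chains, in which the information released by a gradient shrinks with the time since the last prox call.

### 2.2 SharpSkip: an optimal prox skipping method

Algorithm 1 keeps the prox step of ProxSkip and changes the gradient step. From now on we divide $f$, $\psi$ and $h$ by $\sqrt{\mu L}$. Then $\mu=s$, $L=1/s$, and both terms of $\Psi$ have weight one.

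Given $p\in(0,1)$ and a root $\zeta\in(0,p)$ of (2), define $c_0,c_1,\alpha,\beta$ by
$$1+c_0=\frac{(1-s)^2\zeta}{2s(p-\zeta)},\qquad 1+c_1=(1-p)(1+c_0),\tag{4}$$
$$\alpha-c_1\beta=\frac{\zeta+s^2}{2s},\qquad \beta-c_1\alpha=\frac{1+\zeta}{2}.\tag{5}$$

> **Algorithm 1: SharpSkip**
>
> Given $x_0,h_0$, set $y_0=x_0$ and $u_0=y_0-s\nabla f(y_0)$. For $t=0,1,\dots$:
>
> 1. $y_{t+1}=x_t+\frac{1-\zeta}{1-s^2}(u_t-x_t+sh_t)$ ⋄ Choose the query point
> 2. $u_{t+1}=y_{t+1}-s\nabla f(y_{t+1})$ ⋄ Evaluate one gradient
> 3. $d_t=\nabla f(y_{t+1})-h_t-s(y_{t+1}-x_t)$
> 4. $\hat x_{t+1}=x_t-\alpha d_t$ and $\hat h_{t+1}=h_t+\beta d_t$
> 5. With probability $p$, set $x_{t+1}=\operatorname{prox}_\psi(\hat x_{t+1}-\hat h_{t+1})$. Otherwise set $x_{t+1}=\hat x_{t+1}$.
> 6. $h_{t+1}=\hat h_{t+1}+x_{t+1}-\hat x_{t+1}$

At $p=p_+$ we get $\alpha=1$ and $\beta=0$. The method is then ProxSkip with a triple momentum step in place of the gradient step.

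### 2.3 The coin helps

We prove a lower bound for all deterministic methods, including those that trigger the prox from the observed gradients. It separates the deterministic and randomized oracle complexities of (1). Woodworth and Srebro (2016) showed such a separation for sums of many functions, where it comes from sampling the components. Ours needs only one smooth function and one regularizer.

## 3 Theory

### 3.1 Assumptions and oracle model

Throughout, $0<\mu<L$ are known, and $\psi$ is proper, closed and convex.

A *$p$-coin method* receives a starting pair $(x_0,h_0)$ and $T$ independent coin flips of bias $p$. It may inspect all the flips in advance. In each iteration it may query $(f,\nabla f)$ once. On heads it may then query $\operatorname{prox}_{\gamma\psi}$ once, with any $\gamma>0$. Its queries and its output $(x,h)$ are arbitrary measurable functions of its input, earlier answers and additional randomness.

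The *worst-case ratio* of a method is the supremum of $\mathbb E[\Psi(x,h)]/\Psi(x_0,h_0)$ over all dimensions, problems and starting pairs. Let $\mathcal E_T(p)$ be the infimum of this ratio over $p$-coin methods.

### 3.2 Two technical lemmas

We add a cross term to $\Psi$:
$$\Psi_c(x,h)=\Psi(x,h)+2c\langle x-x_\star,h-h_\star\rangle .$$
As in the analysis of ITEM, we also use the slack in the interpolation inequality. With $e=y-x_\star$ and $e'=\nabla f(y)-h_\star$, it is
$$I(y)=(1-s^2)\big(f(y)-f(x_\star)-\langle h_\star,e\rangle\big)-\tfrac s2\big(\|e\|^2+\|e'\|^2\big)+s^2\langle e,e'\rangle .$$
Appendix A shows that $0\le I(y)\le\|e\|^2/(4s)$. Our Lyapunov function is
$$V_t=\Psi_{c_0}(x_t,h_t)+I(y_t)/s .$$
The gradient step contracts $V_t$, at the price of changing the cross term.

**Lemma 3.1.** *We have $|c_0|\le1$, $|c_1|<1$, and*
$$\Psi_{c_1}(\hat x_{t+1},\hat h_{t+1})+I(y_{t+1})/s\le(1-\zeta)V_t .$$

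The proof is in Appendix B. The coin then restores the cross term.

**Lemma 3.2.** *In expectation over the coin in line 5,*
$$\mathbb E[\Psi_{c_0}(x_{t+1},h_{t+1})]\le\Psi_{c_1}(\hat x_{t+1},\hat h_{t+1}).$$

*Proof.* Drop the time index. On heads, $-h\in\partial\psi(x)$ and $x-h=\hat x-\hat h$. Monotonicity of $\partial\psi$ gives $\langle x-x_\star,h-h_\star\rangle\le0$. Hence
$$\Psi_{c_0}(x,h)\le\Psi_{-1}(x,h)=\Psi_{-1}(\hat x,\hat h).$$
On tails nothing moves. By (4), $p\Psi_{-1}+(1-p)\Psi_{c_0}=\Psi_{c_1}$. ∎

This proof shows why randomness helps. A prox call repairs the cross term by more than one gradient step requires. In expectation, the surplus pays for the outcome in which the prox is skipped.

### 3.3 A hard problem

For $A,B\ge0$, let the coins drive the process
$$m_0=r_0=1,\qquad m_{t+1}=Am_t+Br_t,\qquad r_{t+1}=\begin{cases}m_{t+1}&\text{on heads},\\ r_t&\text{on tails}.\end{cases}\tag{6}$$
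In our construction, $m_t$ and $r_t$ are the fractions of the two chains that remain hidden.

**Lemma 3.3.** *For each $p\in[p_-,p_+]$ there are a root $\zeta\in(0,p)$ of (2) and numbers $A,B\ge0$ with the following properties.*

1. *The number $z=\frac{p-\zeta}{p(1-\zeta)}$ lies in $\big[\frac{1-s}{(1+s)^2},\frac1{1+s}\big]$, and $Az+B=(1-\zeta)z$.*
2. *For every bias $p'$, we have $\mathcal E_T(p')\ge\mathbb E[m_T]$ when (6) is run with bias $p'$.*
3. *At $p_-$ one can take $(\zeta,A,B)=\big(s,0,\frac{(1-s)^2}{(1+s)^2}\big)$. At $p_+$ one can take $\big(2s-s^2,(1-s)^2,0\big)$.*

The proof is in Appendix C.

### 3.4 Main theorem

**Theorem 3.4.** *For all $\kappa>1$, $p\in(0,1]$ and $T\ge1$,*
$$\frac{(1-s)^2}{(1+s)^2}\,(1-\zeta_\star(p))^T\;\le\;\mathcal E_T(p)\;\le\;\frac{8+\kappa}{2(1-s)^4}\,(1-\zeta_\star(p))^T .$$

*Proof.* **Lower bound.** Let $p\in[p_-,p_+]$, and take $\zeta,A,B,z$ from Lemma 3.3. The mean of $(m_t,r_t)$ evolves by a nonnegative matrix. This matrix maps $(z,1)$ to
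$$\big((1-\zeta)z,\;1-p+p(1-\zeta)z\big)=(1-\zeta)(z,1).$$
Since $(1,1)\ge(z,1)$ entrywise,
$$\mathcal E_T(p)\ge z(1-\zeta)^T.\tag{7}$$
We show below that this root equals $\zeta_\star(p)$.

For $p\le p_-$, the parameters at $p_-$ give $\mathbb E[m_T]=B(1-p+pB)^{T-1}$, and $p(1-B)=\zeta_\star(p)$. The parameters at $p_+$ give
$$\mathcal E_T(p)\ge(1-s)^{2T}\quad\text{for every }p.\tag{8}$$

**Upper bound for $p\in[p_-,p_+]$.** Run Algorithm 1 with any root $\zeta\in(0,p)$ of (2). Lemmas 3.1 and 3.2 give $\mathbb E[V_t]\le(1-\zeta)^tV_0$. Moreover, $V_0\le(2+\kappa/4)\Psi(x_0,h_0)$ and $\Psi_{c_1}\ge(1-|c_1|)\Psi$. Applying Lemma 3.1 to the last step, we obtain
$$\mathbb E[\Psi(\hat x_t,\hat h_t)]\le\frac{2+\kappa/4}{1-|c_1|}(1-\zeta)^t\,\Psi(x_0,h_0),\tag{9}$$
where $(\hat x_0,\hat h_0)=(x_0,h_0)$. One iteration is spent on $u_0$, so we take $t=T-1$.

Letting $T\to\infty$ in (7) and (9) shows that no root exceeds the one in Lemma 3.3. That root is therefore $\zeta_\star(p)$. In the same way, (8) gives $1-\zeta_\star\ge(1-s)^2$. By (4) and the range of $z$,
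$$1+c_1=\frac{(1-s)^2}{2s}\Big(\frac1z-1\Big)\in\Big[\frac{(1-s)^2}2,\frac32\Big].$$
Substituting these bounds into (9) gives the stated constant.

**Upper bound for other $p$.** If $p>p_+$, discard heads at random to obtain a coin of bias $p_+$.

If $p<p_-$, declare every head active, and declare each tail active independently with probability $(p/p_--p)/(1-p)$. Run Algorithm 1, tuned for $p_-$, on the active iterations only. Given which iterations are active, their coins are independent with bias $p_-$. The number $t$ of active iterations after initialization is binomial with parameters $T-1$ and $p/p_-$. Averaging (9) over $t$ finishes the proof, since
$$\mathbb E[(1-s)^t]=(1-sp/p_-)^{T-1}=(1-\zeta_\star(p))^{T-1}.\qquad∎$$

### 3.5 How biased should the coin be?

At $p=1/\sqrt\kappa$, formula (3) gives $\zeta_\star=4/(\sqrt\kappa+1)^2$. Thus the value $\zeta=1/\kappa$ proved for ProxSkip can be improved by a factor approaching four, and no method using the same coin can do better.

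The coin itself can be chosen better. Moving $p$ outside $[p_-,p_+]$ increases one oracle count without reducing the other.

**Corollary 3.5.** *For fixed $p$, the limit $g(p)=\lim_{\kappa\to\infty}\sqrt\kappa\,\zeta_\star(p)$ is*
$$g(p)=\begin{cases}4p,&p\le1/4,\\[2pt] \dfrac{p}{2-p-\sqrt{3(1-p)}},&1/4\le p\le2/3,\\[6pt] 2,&p\ge2/3.\end{cases}$$

*Proof.* Only $p\in(1/4,2/3]$ needs an argument. Multiply (2) by $(1-\zeta)(1-\zeta/p)$, substitute $\zeta=sg$, and divide by $s^2$. As $s\to0$, the resulting polynomial equation converges coefficientwise to
$$(1-p+p^2)\,g^2/p^2+(2-4/p)\,g+1=0 .$$
Its roots $p/(2-p\pm\sqrt{3(1-p)})$ are simple. Since $\zeta_\star/s\le2$, the ratio $\zeta_\star/s$ converges to the larger one. ∎

The SharpSkip entries in Table 1 are $1/g(p)$ and $p/g(p)$.

## 4 Can the Coin Be Removed?

A *deterministic method* chooses each query, and which oracle to send it to, as an arbitrary function of its input and earlier answers.

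**Theorem 4.1.** *There is $c>0$, depending only on $\kappa$, such that the following hold.*

*(a) A deterministic method with at most $N$ gradient calls and $R$ prox calls has worst-case ratio at least*
$$c\,(1-s)^{2N}(1-s^2)^{-2(N-R)}.$$

*(b) For large $\kappa$, this ratio is also at least*
$$c\exp\Big(-\big(s+O(s^2)\big)\tfrac{3N+R}2\Big).$$

*(c) For large $\kappa$, a deterministic method with at most $Q$ calls in total has worst-case ratio at least*
$$c\exp\Big(-\big(s+O(s^2)\big)\tfrac{29}{24}Q\Big).$$

*The constants in $O(s^2)$ are absolute.*

The proof is in Appendix D.

**Corollary 4.2.** *Suppose either that $\kappa>1$ and $p\in[p_+,1)$, or that $p\in[1/2,1)$ is fixed and $\kappa$ is large enough. Then SharpSkip has a strictly better linear rate than every deterministic method with $T$ gradient calls and $pT$ prox calls.*

*Moreover, in the units of Table 1, SharpSkip with $p=3/5$ makes fewer than $0.813$ oracle calls in total. Every deterministic method needs at least $24/29>0.827$.*

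*Proof.* For $p\ge p_+$, compare Theorem 4.1(a) with the rate $(1-s)^2$.

For the second case, part (b) shows that it suffices to prove $g(p)>(3+p)/2$. This is clear on $[2/3,1)$. On $[1/2,2/3]$, squaring reduces it to
$$-9+27p-12p^2-9p^3-p^4>0.$$
The left side is concave and positive at both endpoints.

The last claim follows from part (c) and $(8/5)/g(3/5)<0.813$. ∎

The separation does not depend on counting prox calls in expectation. On each fixed problem, the law of large numbers and Markov's inequality show that, with probability tending to one, SharpSkip makes at most $(p+o(1))T$ prox calls and has relative error at most $(1-\zeta_\star)^{T-o(T)}$.

## 5 Application to Federated Learning

Suppose that $n\ge2$ clients minimize $\sum_i f_i(x)$, where each $f_i$ is $L$-smooth and $\mu$-strongly convex. In each iteration, every client may query its own function once. On heads, the clients may exchange everything they know. They may also share randomness. We measure the error by
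$$\sum_i\big(\|x_i-x_\star\|^2+\|h_i-\nabla f_i(x_\star)\|^2\big).$$

Following the derivation of Scaffnew by Mishchenko et al. (2022), apply Algorithm 1 to $\sum_if_i(x_i)$, with $\psi$ the indicator of $x_1=\dots=x_n$. Every line is local except the prox, which becomes
$$x_{i,t+1}=\frac1n\sum_j(\hat x_{j,t+1}-\hat h_{j,t+1}).$$
Each client therefore sends one vector per round.

**Theorem 5.1.** *For every $n\ge2$, Theorem 3.4 holds in the federated model. The bounds of Theorem 4.1 hold for every federated method whose communication times are fixed in advance, with $N$ counting gradients per client and $R$ counting rounds.*

The upper bound is the reduction just described. The lower bounds are proved in Appendix E.

**Limitations.** The gains are in the leading constant, and the lower bounds require high dimension. We have not optimized the prefactor in Theorem 3.4, and we do not claim that the constants in Theorem 4.1 are sharp. Theorem 3.4 concerns independent coins. The best trade-off over all random schedules remains open.

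# Appendix

## A Basic Facts

**Interpolation.** Let $f$ be $s$-strongly convex and $1/s$-smooth. Put $e=y'-y$ and $e'=\nabla f(y')-\nabla f(y)$. Theorem 4 of Taylor et al. (2017) gives
$$(1-s^2)\big(f(y')-f(y)-\langle\nabla f(y),e\rangle\big)\ge\tfrac s2\big(\|e\|^2+\|e'\|^2\big)-s^2\langle e,e'\rangle .$$
Translate, and move a linear term from $f$ to $\psi$, so that $x_\star=h_\star=0$. With $u(y)=y-s\nabla f(y)$ and $v(y)=\nabla f(y)-sy$, the inequality rearranges to
$$I(y')\ge I(y)+\langle v(y),u(y')-u(y)\rangle.\tag{10}$$
Taking either point to be $x_\star$ yields
$$0\le I(y)\le\langle v(y),u(y)\rangle\le\frac{\|u(y)+sv(y)\|^2}{4s}\le\frac{\|y\|^2}{4s}.\tag{11}$$

**Smoothing.** For a finite convex function $\varphi$, define
$$f(y)=\frac s2\|y\|^2+\frac1{1-s^2}\min_w\Big\{\varphi(w)+\frac1{2s}\|w-(1-s^2)y\|^2\Big\}.\tag{12}$$
By standard properties of the Moreau envelope, $f$ is $s$-strongly convex and $1/s$-smooth. Its gradient is $(y-w)/s$, where $w=\operatorname{prox}_{s\varphi}((1-s^2)y)$. In particular,
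$$h-sx\in\partial\varphi(x-sh)\quad\Longrightarrow\quad\nabla f(x)=h.\tag{13}$$

**Truncation.** Suppose that $\tilde\varphi\le\varphi$ are convex and agree at $w=\operatorname{prox}_{\gamma\tilde\varphi}(y)$. Then the two prox problems have the same solution and the same optimal value.

## B Proof of Lemma 3.1

**STEP 1 (Two points on the unit circle).** Let
$$S_0=(1+s)^2(1-\zeta/p),\qquad S_1=S_0/(1-\zeta),\tag{14}$$
so that $0<S_0<S_1<(1+s)^2$. Put $C_i=(1+s^2-S_i)/(2s)$ and $C=1-S_1/2\in(-1,1)$. Expansion gives
$$4s^2\big[(C_0-CC_1)^2-(1-C^2)(1-C_1^2)\big]=S_0S_1\Big[\frac{S_0}{S_1}+S_1+\frac{(1-s^2)^2}{S_0}-3-s^2\Big].$$
The right side vanishes exactly when (2) holds. By the cosine addition formula, the left side vanishes exactly when there are unit complex numbers $\omega_0,\omega_1$ with $\operatorname{Re}\omega_i=C_i$ and $\operatorname{Re}(\omega_0\bar\omega_1)=C$. Hence (2) is equivalent to the existence of unit numbers satisfying
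$$|\omega_i-s|^2=S_i,\qquad|\omega_1-\omega_0|^2=S_1.\tag{15}$$

Regard complex numbers as vectors in the plane. Both $1-s\omega_i$ and $\omega_i-s$ have squared length $S_i$. The cosine of the angle between them is
$$\frac{(1+s^2)C_i-2s}{S_i}=\frac{(1-s)^2}{2s}\Big(\frac{(1+s)^2}{S_i}-1\Big)-1=c_i.$$
Thus $|c_0|\le1$. Since $-1<C_1<C_0\le1$, the number $\omega_1$ is not real. Therefore $1-s\omega_1$ and $\omega_1-s$ are linearly independent over $\mathbb R$, and $|c_1|<1$.

The difference $\Delta=\omega_1-\omega_0$ satisfies
$$\operatorname{Re}\Delta=-\frac{S_1\zeta}{2s},\qquad\operatorname{Re}(\Delta\bar\omega_1)=-\operatorname{Re}(\Delta\bar\omega_0)=\frac{S_1}2.\tag{16}$$
Taking inner products with $1-s\omega_1$ and $\omega_1-s$ shows that (5) is equivalent to
$$\Delta=-\alpha(1-s\omega_1)+\beta(\omega_1-s).\tag{17}$$

**STEP 2 (Interpolation).** The updates commute with the normalization in Appendix A, so assume $x_\star=h_\star=0$. Put $P=x_t-sh_t$, $Q=h_t-sx_t$ and $v=v(y_{t+1})$. Lines 1–3 of the algorithm give
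$$d_t=v-Q,\qquad u_{t+1}=(1-\zeta)u_t+\zeta P+s(Q-v).$$
Apply (10) at $y=y_{t+1}$, with $y'=y_t$ weighted by $1-\zeta$ and $y'=x_\star$ weighted by $\zeta$. This yields
$$I(y_{t+1})-(1-\zeta)I(y_t)\le\langle v,\zeta P+s(Q-v)\rangle.\tag{18}$$

**STEP 3 (Computing one norm in two ways).** By Step 1, for all real vectors $x,h$,
$$\|(1-s\omega_i)x+(\omega_i-s)h\|^2=S_i\Psi_{c_i}(x,h).$$
By (17) and line 4,
$$P+\omega_0Q+\Delta v=P+\omega_1Q+\Delta d_t=(1-s\omega_1)\hat x_{t+1}+(\omega_1-s)\hat h_{t+1}.$$
Take squared norms, and expand the left side using (15) and (16):
$$S_0\Psi_{c_0}(x_t,h_t)-\frac{S_1}s\langle v,\zeta P+s(Q-v)\rangle=S_1\Psi_{c_1}(\hat x_{t+1},\hat h_{t+1}).$$
Dividing by $S_1$ and applying (18) proves the lemma. ∎

## C Proof of Lemma 3.3

### C.1 Choosing the parameters

For $\theta\in[0,\pi]$, let $\omega_0=e^{\mathrm i\theta}$ and $\omega_1=e^{\mathrm i\theta'}$, where
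$$\theta'=\arg(\omega_0-s)+\arccos\frac{1-s^2}{2|\omega_0-s|}.$$
Then $\omega_1\overline{(\omega_0-s)}$ has real part $(1-s^2)/2$ and positive imaginary part. The first property says that $|\omega_1-\omega_0|=|\omega_1-s|$.

The angle $\theta'$ exceeds $\theta$ and increases continuously with $\theta$. It is below $\pi$ at $\theta=0$ and above $\pi$ at $\theta=\pi$. On the range where $\theta'\le\pi$, set $S_i=|\omega_i-s|^2$ and
$$G=\sin\theta',\qquad G'=\sin\theta,\qquad a=\sin(\theta'-\theta).$$
Then $a=G\omega_0-G'\omega_1$, and the positive imaginary part above equals $a-sG$. Define
$$b=G'-G,\qquad\xi=\frac{a+sb}{1-s^2},\qquad\eta=\frac{b+sa}{1-s^2}.\tag{19}$$
We have $\xi>0$. Also, $\eta<0$ at $\theta=0$, and $\eta>0$ where $\theta'=\pi$. Let $\theta_+$ be the first zero of $\eta$. For $\theta\in[0,\theta_+]$, put
$$\nu=\sqrt{-\xi\eta},\qquad A=\frac{G'(a-sG)}{aG},\qquad B=\frac{(1-s)^2\nu^2}{aG}.$$
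Define $\zeta$ and $p$ from $S_0,S_1$ by (14). They depend continuously on $\theta$ and satisfy $0<\zeta<p<1$. Equation (2) holds because (15) does.

**The endpoints.** At $\theta=0$, we have $S_0=(1-s)^2$, $S_1=1-s$ and $A=0$. Hence $\zeta=s$ and $p=p_-$.

At $\theta_+$, we have $B=0$ and $b=-sa$, so $a(1-s\omega_1)=G(\omega_0-\omega_1)$. Comparing moduli gives $a=G$, and therefore $\omega_0=1+(1-s)\omega_1$. Since $|\omega_0|=1$, this forces $\operatorname{Re}\omega_1=-(1-s)/2$. It follows that $S_1=1+s$ and $S_0=(1-s)^2(1+s)$. Hence $\zeta=2s-s^2$ and $p=p_+$.

By continuity, every $p\in[p_-,p_+]$ occurs. Since $S_1$ increases with $\theta$, the number $z=S_1/(1+s)^2$ lies in the claimed interval.

**The eigenvector identity.** From $a=G\omega_0-G'\omega_1$ we get $a=G\cos\theta-G'\cos\theta'$ and $a^2=b^2+GG'S_1$. Therefore
$$S_1G'(a-sG)-S_0aG=a\big((1+s^2)b+2sa\big)-s(a^2-b^2)=(1-s^2)^2\xi\eta .$$
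Dividing by $(1+s)^2aG$ gives $Az+B=(1-\zeta)z$. This proves parts 1 and 3. Since $z\le1$, it also gives $A+B<1$.

### C.2 Hiding coordinates from arbitrary methods

We use a random rotation, as in Woodworth and Srebro (2016), and a norm term that neutralizes large queries, as in Diakonikolas and Guzmán (2019).

A *template* consists of vectors $\bar x,\bar h\in\mathbb R^q$ and two finite families $\mathcal L,\mathcal P$ of affine functions, each carrying an integer rank, such that:

- some member of $\mathcal L$ with gradient $\bar h-s\bar x$ is maximal in $\mathcal L$ at $\bar x-s\bar h$;
- some member of $\mathcal P$ with gradient $-\bar h$ is maximal in $\mathcal P$ at $\bar x$.

A subfamily *suffices at $w$* if, for each omitted function, it contains one of higher rank whose value at $w$ is at least as large. For coordinate sets $J\subseteq J'$, we use the following terms.

- $J\to J'$ is a *gradient move* if some $\mathcal L'\subseteq\mathcal L$, with gradients supported in $J'$, suffices at every $w$ that agrees outside $J$ with $-sv$ for some $v\in\operatorname{conv}(\{0\}\cup\nabla\mathcal L')$.
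- $J$ is *closed* if some $\mathcal P'\subseteq\mathcal P$, with gradients supported in $J$, suffices at every $w$ supported in $J$.

An increasing sequence of sets starting from $\varnothing$ *tracks* a sequence of oracle calls if each gradient call corresponds to a gradient move and the set after each prox call is closed.

**Lemma C.1.** *Suppose that the order of the calls is drawn from a finite list, independently of the problem. Suppose also that each order is tracked, and let $J$ be its final set. Then every method has worst-case ratio at least*
$$\mathbb E\Big[\sum_{l\notin J}(\bar x_l^2+\bar h_l^2)\Big]\Big/\big(\|\bar x\|^2+\|\bar h\|^2\big).$$

*Proof.* **STEP 1 (The problem).** Add $\delta$ times its rank to every affine function, where $0\le\delta\le1$. Draw $U\in\mathbb R^{d\times q}$ uniformly among matrices with orthonormal columns, and set
$$\varphi(w)=\max\Big\{\max_{\lambda\in\mathcal L}\lambda(U^\top w),\ \Lambda(\|w\|-\Lambda)\Big\}.$$
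Define $\psi$ in the same way from $\mathcal P$, define $f$ by (12), and start from $(0,0)$.

Choose $\Lambda$ larger than all gradient norms in the template, and large enough that the norm term is inactive at the two points in its definition. There is then a radius $\Lambda'$, independent of $d,U,\delta$, beyond which the norm term exceeds all the others.

For $\delta=0$, (13) gives $(x_\star,h_\star)=(U\bar x,U\bar h)$. For $\delta>0$, both $f$ and $\psi$ change uniformly by $O(\delta)$. By strong convexity and smoothness, the pair $(x_\star,h_\star)$ moves by $O(\sqrt\delta)$, uniformly in $d$ and $U$.

**STEP 2 (A simulated run).** Fix the order of the calls and the randomness of the method. Answer each call using only its subfamily and the norm term. By induction, every gradient query, prox answer and output vector $e$ depends only on the columns $U_l$ indexed by the current set.

Given these columns, any other column is uniform on the unit sphere of their orthogonal complement. By Markov's inequality, it satisfies $|\langle e,U_l\rangle|\le\epsilon\|e\|$ except with probability at most $1/(\epsilon^2(d-q))$. There are finitely many such inequalities, so they all hold with probability tending to one as $d\to\infty$. Assume that they hold.

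**STEP 3 (The simulation is exact).** For a gradient query $y$, let $w$ be the minimizer in the truncated version of (12). If $\|w\|\ge\Lambda'$, then the truncated and full functions agree at $w$.

Otherwise, $(1-s^2)\|y\|\le\Lambda'+s\Lambda$, because the truncated function is $\Lambda$-Lipschitz. By optimality, either $w=0$ or
$$(1+\tau)w=(1-s^2)y-sUv$$
for some $\tau\ge0$ and $v\in\operatorname{conv}(\{0\}\cup\nabla\mathcal L')$. In both cases, $U^\top w$ is within $O(\epsilon)$ of a point at which $\mathcal L'$ suffices. The ranks provide a margin of $\delta$. For small enough $\epsilon$, the truncated and full functions therefore agree at $w$.

Likewise, a simulated prox answer $w$ either has norm at least $\Lambda'$, or has $U^\top w$ within $O(\epsilon)$ of a vector supported in the closed set. Again the truncated and full functions agree at $w$. By the truncation fact in Appendix A, all simulated answers are the true ones.

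**STEP 4 (The error).** The output satisfies
$$\|x-U\bar x\|\ge\|\bar x_{J^c}\|-\epsilon\sqrt q\,\big(\|x-U\bar x\|+\|\bar x\|\big),$$
and the same holds for $h$. Average over $U$ and the randomness of the method. Then let $d\to\infty$, $\epsilon\to0$ and $\delta\to0$, in this order. ∎

### C.3 Two coupled chains

**STEP 1 (The template).** Use coordinates $(w,w')\in\mathbb R^M\times\mathbb R^M$. Let $\bar x=(\xi\mathbf 1,\nu\mathbf 1)$ and $\bar h=(\eta\mathbf 1,\nu\mathbf 1)$. For $i,j,k\in\{0,\dots,M\}$ with $j\le Ai+Bk$, the family $\mathcal L$ contains
$$\lambda_{ijk}=G'\sum_{l>i}(w_l-sG)-G\sum_{l>j}w_l+(1-s)\nu\sum_{l>k}w'_l ,$$
with rank $i+j+k$. For $0\le i\le M$, the family $\mathcal P$ contains
$$\pi_i=-\sum_{l>i}(\eta w_l+\nu w_l'),$$
with rank $i$.

At $\bar x-s\bar h=(a\mathbf 1,(1-s)\nu\mathbf 1)$, we have
$$\lambda_{ijk}-\lambda_{000}=aG(j-Ai-Bk)\le0,$$
and $\nabla\lambda_{000}=\bar h-s\bar x$. Every $\pi_i$ vanishes at $\bar x$, because $\xi\eta+\nu^2=0$, and $\nabla\pi_0=-\bar h$. So this is a template.

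**STEP 2 (What a call reveals).** Let $J(m,r)$ consist of the coordinates $w_l$ with $l>m$ and $w'_l$ with $l>r$. The set $J(m,m)$ is closed. Indeed, keep the $\pi_i$ with $i\ge m$; on vectors supported in $J(m,m)$, each omitted function equals $\pi_m$.

Now suppose that $m'=\lfloor Am+Br\rfloor\le m$. We claim that $J(m,r)\to J(m',r)$ is a gradient move. Keep the triples with $i\ge m$, $j\ge m'$ and $k\ge r$. Their gradients are supported in $J(m',r)$, and their $w_l$ entries for $l\le m$ are $0$ or $-G$. The points to be checked therefore satisfy
$$w_l\le sG\ \ (l\le m),\qquad w_l=0\ \ (l\le m'),\qquad w_l'=0\ \ (l\le r).$$
Replace an omitted triple by $(\max\{i,m\},\max\{j,m'\},\max\{k,r\})$. The new triple is admissible because $A,B\ge0$. It is kept, and it has higher rank. By the three displayed conditions, none of the three terms of $\lambda_{ijk}$ decreases. This proves the claim.

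**STEP 3 (Conclusion).** Start at $m=r=M$ and follow (6), rounding each new $m$ down. Since $A+B<1$ and the update is monotone, induction shows that both sequences are nonincreasing and that $m\le r$. Thus the sets $J(m,r)$ track every coin sequence.

Rounding loses at most one per iteration. At the end, both coordinates are therefore hidden in at least $Mm_T-T$ positions. Lemma C.1 gives $\mathcal E_T(p')\ge\mathbb E[m_T]-T/M$. Letting $M\to\infty$ proves part 2. ∎

## D Proof of Theorem 4.1

We use a resisting oracle (Nemirovski and Yudin, 1983). The chain extends that of Drori and Taylor (2022) to $h_\star\ne0$, and its coefficients are chosen during the run.

**STEP 1 (Chains).** Take nonnegative triples $(a_l,G_l,G_l')$, for $1\le l\le q$, with
$$a_{l+1}G_{l+1}=(a_l-sG_l)G'_l,\qquad G'_q=0.\tag{20}$$
Define $b_l,\xi_l,\eta_l$ by (19). Suppose that the coordinates form consecutive blocks, each of which is *balanced*, meaning that $\sum\xi_l\eta_l=0$ over the block. Put
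$$\lambda_k=\sum_{l<k}G_l'(w_l-sG_l)-\sum_{l\le k}G_lw_l,\qquad\pi_i=-\sum_{l\text{ in the first }i\text{ blocks}}\eta_lw_l ,$$
for $1\le k\le q$ and $i\ge0$. Then
$$\lambda_{k+1}-\lambda_k=G_k'(w_k-sG_k)-G_{k+1}w_{k+1}.\tag{21}$$
By (20), all $\lambda_k$ are equal at $w=a$, and $\nabla\lambda_q=b$. All $\pi_i$ vanish at $\xi$, and the last has gradient $-\eta$. Hence this is a template with $(\bar x,\bar h)=(\xi,\eta)$.

For a matrix $U$ with orthonormal columns, let $\varphi=\max_k\lambda_k(U^\top\cdot)$ and $\psi=\max_i\pi_i(U^\top\cdot)$. Define $f$ by (12), and start from $(0,0)$.

**STEP 2 (Building the blocks).** Each maximal run of gradient calls creates one block. The block is completed at the next prox call, or when the method stops.

We describe blocks normalized so that their first coordinate has $a=G=1$. The *factor* of a block is the value of $(a-sG)G'$ at its last coordinate. To ensure (20), each block is multiplied by the square root of the product of all earlier factors.

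A coordinate with $G'=0$ may be followed by a *barrier*. This is a coordinate with $G=0$ and $a=G'=(1-s)\nu$, so that $\xi=\eta=\nu$. We choose $\nu$ to balance the block.

If the run has one call, choose $G_1'=1-s$. Then $\eta_1=0$, and the factor is $(1-s)^2$. If a second gradient call arrives, follow one of two strategies.

*Strategy A.* Set $G_1'=0$ and append a barrier. Here $\xi_1=-\eta_1=\nu=1/(1+s)$, so the factor is $(1-s)^2/(1+s)^2$.

*Strategy B, for small $s$.* Set $G_1'=1/2$, $a_2=\sqrt3/2$ and $G_2=(1-s)/\sqrt3$.

- If the run ends after two calls, choose $G_2'$ to balance the block. At $s=0$ the solution is $2/\sqrt3$, and the implicit function theorem extends it smoothly to small $s$.
- If a third call arrives, set $G_2'=0$ and append a barrier. Here $\nu=1+O(s)$.

To compute the factors, use the identity
$$(a-sG)G'-aG=(1+s^2)\xi\eta-s(\xi^2+\eta^2+GG').$$
Summing it over a balanced block shows that the factor is $1-s\sum(\xi^2+\eta^2+GG')$. At $s=0$, this sum is $\frac74+\frac74$ for two calls, and $\frac74+\frac{13}{12}+2$ for three or more. The factors of Strategy B for runs of length one, two and at least three are therefore
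$$1-2s+O(s^2),\qquad1-\tfrac72s+O(s^2),\qquad1-\tfrac{29}6s+O(s^2).\tag{22}$$

When the method stops, append a last block consisting of one coordinate, with $G_q=sa_q$ and $G'_q=0$. Then $\eta_q=0$ and $\xi_q^2=F/s$, where $F$ is the product of all factors.

**STEP 3 (Answering the calls).** Answer a gradient call using $\lambda_1,\dots,\lambda_k$, where $k$ is the newest coordinate. These functions do not involve $G'_k$, so its choice can wait for the next call. Answer a prox call using $\pi_0$ and the $\pi_i$ of completed blocks.

Choose each column of $U$ orthogonal to all earlier columns and to all queries so far. An ordinary column is chosen when its coordinate is created. A barrier column appears in no gradient answer of its block, and is chosen when the block is completed. Choose the last column orthogonal to the output as well. A sufficiently large finite dimension permits all these choices.

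For a gradient call, the minimizer in the truncated version of (12) has $k$-th coordinate in $[0,sG_k]$, and all its later coordinates are zero. By (21), no omitted function is larger than $\lambda_k$ there. A prox answer has zero coordinates in all later blocks, so no omitted $\pi_i$ is larger than the last one kept. By the truncation fact, all answers are correct for the final problem.

**STEP 4 (Counting).** The output has error at least $\xi_q^2=F/s$. There are finitely many block types, each with factor below one. Hence $\|\xi\|^2+\|\eta\|^2$ is bounded by a constant depending only on $s$, and the worst-case ratio is at least $cF$.

Every run, except possibly the last, is followed by a prox call. The exception only changes $c$.

Under Strategy A, a run of $K$ gradient calls has factor at least $(1+s)^{-2K}(1-s^2)^2$. Multiplying over runs gives the bound $c(1+s)^{-2N}(1-s^2)^{2R}$, which is (a).

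Under Strategy B, the coefficient of $-s$ in (22) is at most $(3K+1)/2$, and also at most $29(K+1)/24$. Multiplying over runs gives (b) and (c). ∎

## E Proof of the Lower Bounds in Theorem 5.1

Both templates split into blocks on which $\bar x$ and $\bar h$ are orthogonal. In Appendix C.3 the blocks are the pairs $(w_l,w_l')$. In both templates, the closed sets that we use are unions of blocks.

For a fixed schedule, the chain of Appendix D is determined in advance. Give $\lambda_k$ rank $-k$ and $\pi_i$ rank $-i$. Step 3 of that appendix shows that the schedule is tracked: each gradient call reveals the newest coordinate unless it is a barrier, and each prox call completes the block. It therefore suffices to extend Lemma C.1 to the federated model.

Add one coordinate to each block, with $\bar x$ and $\bar h$ zero there. On each enlarged block, let $O_i$ be the rotation by $2\pi i/n$ in the plane spanned by the new coordinate and the restriction of $\bar h$. If that restriction is zero, let $O_i$ be the identity on the block. Since $n\ge2$,
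$$O_i\bar x=\bar x,\qquad\sum_{i=1}^nO_i\bar h=0 .$$

Draw $U$ uniformly for the enlarged space. Give client $i$ the function $f$ of Lemma C.1, built with the frame $UO_i$. For $\delta=0$, (13) gives $\nabla f_i(U\bar x)=UO_i\bar h$. These gradients sum to zero, so $x_\star=U\bar x$. The perturbation estimate in Step 1 of Lemma C.1 is unchanged.

In the simulated run, the knowledge of client $i$ depends only on the columns of $UO_i$ indexed by the current set and by the added coordinates of completed blocks. Communication preserves this property, because the frames $UO_i$ determine one another on any union of enlarged blocks. Each $UO_i$ is uniformly distributed. Steps 2–4 of Lemma C.1 therefore apply to every client, and summing their errors gives the same ratio. ∎
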